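\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{addprop}{Additional Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rec}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Ch}{Chain}
\DeclareMathOperator{\Rel}{Relay}

\title{The Price of Neuron Crashes:\\ A Square-Root Law for Fault-Tolerant Neural Networks}
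\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spare hardware can hide the failure of neurons. How much of it does a network need if each neuron crashes with probability $p$, including the neurons that carry out the repair? We answer this question for the number of synapses of ReLU networks that must return the exact output. Every sufficiently wide fully connected network with $P$ parameters has an implementation with $(1+\mathcal O(\sqrt p))P$ synapses which, with high probability, is correct on all inputs of the cube at once. This is optimal. For a typical network with two hidden layers and one output, every implementation, of any depth and wiring, needs $(1+\Omega(\sqrt p))P$ synapses. Both bounds come from a trade-off: with $P/F$ neurons and $pF$ small, the relative excess of synapses has order $1/F+pF$. The best average fan-in therefore has order $p^{-1/2}$. For the number of neurons, we prove that no constant overhead is possible, and that a bounded overhead in synapses forces a polynomial overhead in neurons.
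\end{abstract}

\section{Introduction}

Von Neumann asked how much redundancy it takes to compute reliably with unreliable components, and his components were idealized neurons \cite{vn}. The question returns with neuromorphic hardware, where every neuron and every synapse occupies a physical device. We study it for ReLU networks whose neurons crash independently and then output zero.

{\bf Neuron crashes.} El Mhamdi and Guerraoui bounded the error that crashes cause in a given network \cite{eg}. Our starting point is the probabilistic version of the problem, due to El-Mhamdi, Guerraoui, Kucharavy and Volodin \cite{source}. They call a network $(\varepsilon,\delta)$-fault tolerant if crashes increase its loss by $\varepsilon$ or more with probability at most $\delta$. For smooth networks near a continuous limit, they estimate the mean and variance of the error. They then reach any $\delta$ by taking the median of $\mathcal O(\log 1/\delta)$ copies. Faults in the median are not counted, and the method stops if the mean error exceeds $\varepsilon$. Their aim is a guarantee at low hardware cost, and the least possible cost is left open.

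{\bf Research on redundancy.} For noisy Boolean circuits a logarithmic factor always suffices \cite{vn,do,pip}. For almost all Boolean functions a constant factor suffices \cite{pip}, and this factor tends to one with the noise \cite{uhlig}. The classical logarithmic lower bounds charge for reading the inputs through noisy gates of bounded fan-in \cite{pst,gg}. They do not apply to neurons with unbounded fan-in and real weights.

Zlokapa et al.\ \cite{zlokapa} protect a ReLU against crashes by concatenating repetition codes with faulty medians. Their overhead is polylogarithmic, below a threshold that they estimate numerically at $3.72\%$. Coding the weight matrix is cheaper than repeating it \cite{ha,roth}. CodeNet \cite{codenet} does so in deep networks, with faults at the level of processors and some error-free verification steps. The construction closest to ours is that of Yang, Grover and Kar \cite{ygk}. They place noisy decoders inside the summation of a coded binary matrix--vector product, and keep the bit error rate small at constant overhead. Approximation under random deletions is studied in \cite{manita,yao}. In \cite{yao} edges fail independently, which costs order $\varepsilon^{-2}$ edges at the output and rules out exact computation.

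{\bf The missing lower bounds.} To our knowledge, no earlier work determines the optimal overhead for neuron crashes, or excludes a constant overhead in neurons for networks with one output. A lower bound has to cover implementations that look nothing like the original network. They may store the weights in any encoded form, detect crashes, and reroute the rest of the computation.

{\bf Contributions.} Consider a network of width $n$ with $P$ parameters, and an exact ($\varepsilon=0$) fault-tolerant implementation of it with $S$ synapses and $M$ neurons. Our main result (Corollary~\ref{cor:law}) is that for large $n$ the optimal worst-case overhead is
\[
S/P=1+\Theta(\sqrt p).
\]
Only a fraction $\mathcal O(p)$ of the synapses touch a crashed neuron, so one might expect $1+\Theta(p)$. The square root comes from two opposing costs. A sum of $F$ inputs is spoiled with probability about $pF$, while cutting sums into pieces of size $F$ takes one more synapse per piece. We show that no architecture avoids these costs (Theorem~\ref{th:syn}), and that nothing more has to be paid, up to constants (Theorem~\ref{th:upper}). We also show that $M/n$ must tend to infinity, and that $S=\mathcal O(P)$ forces $M\ge n^{1+\Omega(1)}$ (Theorem~\ref{th:neu}).

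{\bf Outline.} Section~\ref{sec:def} defines the model and Section~\ref{sec:hard} states the lower bounds. Section~\ref{sec:code} builds a decoder out of crashing neurons, and Section~\ref{sec:alg} turns it into a compiler. Section~\ref{sec:concl} discusses limitations. The supplementary material, after the references, contains the remaining proofs. The letters A, D, P, AP and T refer to assumptions, definitions, propositions, additional propositions and theorems.

\section{Definitions of Exact Fault Tolerance}
\label{sec:def}

{\bf Notations.} We write $\varphi(z)=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. Logarithms are in base $2$. Inequalities between vectors hold coordinate by coordinate. For a matrix $W$, the row $k$ is $W_k$, the rows in a set $J$ form $W_J$, and $W_{J,D}$ is the submatrix with rows $J$ and columns $D$.

\begin{definition}{(Network)}
\label{def:net}
A network is a finite directed acyclic graph with a constant node of value $1$, input nodes, $M$ hidden neurons and one output node. Its $S$ edges are called synapses. The synapse $i\to j$ has a nonzero real weight $w_{ji}$. No synapse enters the constant node or an input, none leaves the output, and at least one enters each hidden neuron. Node $j$ has pre-activation $z_j=\sum_i w_{ji}y_i$. A hidden neuron has value $y_j=\varphi(z_j)$, and the output node has value $z_j$.
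\end{definition}

Biases are thus counted as synapses. A \emph{fully connected} network has layers of widths $n_0,\dots,n_{L-1}$ and $n_L=1$, with a weight matrix between consecutive layers and possibly biases. We write $P$ for its number of parameters.

\begin{definition}{(Bernoulli crashes)}
A crash pattern $\xi\in\{0,1\}^M$ has independent entries with $\Prob\{\xi_j=1\}=p$. Under $\xi$, the hidden neuron $j$ has value $\hat y_j=(1-\xi_j)\,\varphi(\sum_i w_{ji}\hat y_i)$. The resulting output on the input $x$ is $\hat y(x,\xi)$.
\end{definition}

\begin{definition}{(Fault-tolerant implementation)}
\label{def:ft}
A network is an $(\varepsilon,\delta)$-implementation of $f\colon[-1,1]^{n_0}\to\R$ if $\Prob\{|\hat y(x,\xi)-f(x)|>\varepsilon\}\le\delta$ for every $x\in[-1,1]^{n_0}$.
\end{definition}

{\bf Interpretation.} The weights are chosen before the crashes occur, and the network is not told which neurons have crashed. The inputs, the constant and the linear output node are reliable. Every other node can fail.

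D\ref{def:net} allows connections that skip layers, as does \cite{zlokapa}. Exactness requires them. Suppose that the output reads only its bias and one layer of mutually unconnected neurons, and take $x$ with $f(x)$ different from that bias. Given the earlier crashes, either the whole layer contributes nothing, or the state of one of its neurons changes the output. The output is then wrong with probability at least $\min\{p,1-p\}$.

\section{The Hardness of Saving Redundancy}
\label{sec:hard}

In this section, we bound from below the size of every exact implementation of a typical network.

\subsection{Typical Networks}

The target has two hidden layers of width $n$ and $P=2n^2+n$ parameters $\theta=(U,W,v)$:
\begin{equation}
\label{eq:target}
f(x)=v^{T}\varphi(W\varphi(Ux)),\qquad U,W\in\R^{n\times n},\quad v\in\R^n .
\end{equation}

\begin{assumption}
\label{as:gen}
(i) The $P$ parameters are algebraically independent over $\Q$. (ii) Every row and every column of $W$ has entries of both signs. (iii) For every integer $b\in[\sqrt n,n/4]$, every submatrix of $W$ with $b$ consecutive rows and $4b$ consecutive columns has a null vector with strictly positive entries.
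\end{assumption}

\begin{proposition}
\label{prop:gen}
If the entries of $U$, $W$ and $v$ are independent centered Gaussians, with any positive variance for each layer, then A\ref{as:gen} holds with probability $1-e^{-\Omega(\sqrt n)}$.
\end{proposition}

\subsection{The Number of Synapses}

\begin{theorem}
\label{th:syn}
There is an absolute constant $c>0$ with the following property. Let $p\in(0,1/2]$, let $n$ be large enough in terms of $p$, and let $f$ satisfy A\ref{as:gen}. Then every $(0,1/3)$-implementation of $f$ satisfies, with $F=P/M$,
\[
\frac SP\;\ge\;1+c\left(\frac1F+\min\{1,pF\}\right)\;\ge\;1+c\sqrt p .
\]
\end{theorem}

{\bf Idea of the proof.} We differentiate each weight of the implementation with respect to $\theta$. This assigns a vector in $\R^P$ to each synapse, and redundancy becomes the number of linear relations among these vectors. Every neuron gives one relation, because it can be rescaled. This is the term $1/F$.

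For the other term we look at inputs where many second-layer neurons of $f$ are at their threshold together. There, a single forward pass has to account for $\Omega(P)$ parameters. We reveal the crashes one by one and follow the space of backpropagation vectors that are still compatible with a correct answer. Crashes remove about $pP$ dimensions from this space. Each removed dimension that involves a neuron with $q$ independent inputs gives $q$ relations. Taking $q$ of order $F$ gives the term $pF$.

\subsection{The Number of Neurons}

The target (\ref{eq:target}) has $2n$ neurons. No constant multiple of this number is enough, however small $p$ is.

\begin{theorem}
\label{th:neu}
Let $p\in(0,1/2]$, let $f$ satisfy A\ref{as:gen}, and consider any $(0,1/3)$-implementation of $f$.
\begin{enumerate}
\item[(a)] If $n$ is large enough in terms of $p$, then $M\ge \frac1{21}\,n(\log\log n)^{1/4}$.
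\item[(b)] For each $K\ge1$ there is $\gamma>0$ such that, if $n$ is large enough in terms of $p$ and $K$, then $S\le KP$ implies $M\ge n^{1+\gamma}$.
\end{enumerate}
\end{theorem}

{\bf Idea of the proof.} The last copy of a parameter in the network can hardly ever be used, since nothing could replace it after a crash. Then the last copy but one can hardly be used either, and so on. We express this through ranks, so that it covers every encoding of the parameters. The ranks stay small for about $\log\log n$ rounds.

{\bf Small positive errors.} Fix $f$, $p$ and a bound on the absolute values of the weights. Then $S\ge(1+c\sqrt p)P$ and T\ref{th:neu} also hold for $(\varepsilon,1/3)$-implementations, once $\varepsilon>0$ is small enough. Indeed, the violating networks use finitely many graphs, so a sequence of them with $\varepsilon\to0$ has a convergent subsequence. Its limit is a $(0,1/3)$-implementation with no more synapses or neurons.

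\section{A Code Whose Decoder May Crash}
\label{sec:code}

In this section, we multiply a vector by a matrix using little more than one synapse per entry. We arrange that \emph{a computed value is never larger than the true one}. Errors of one sign can be corrected by a very small decoder, and the crashes of that decoder again cause errors of the same sign.

{\bf Chains and relays.} A \emph{signal} is a linear combination of node values. Its \emph{length} is the number of nodes involved, which is the number of synapses needed to read it. For a signal $z$, take $R$ new neurons in a row. Each has as pre-activation $z$ minus the values of the earlier ones. We write $\Ch_R(z)$ for the sum of their values. If $z$ is bounded, choose a constant $K$ with $z+K\ge0$ for all inputs and crash patterns, and set $\Rel_R(z)=\Ch_R(z+K)-K$. A chain or relay \emph{works} if at least one of its neurons survives, which has probability $1-p^R$.

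\begin{proposition}
\label{prop:chain}
Always $0\le\Ch_R(z)\le\varphi(z)$ and $\Rel_R(z)\le z$. A chain that works equals $\varphi(z)$, and a relay that works equals $z$. If $z$ has length $\ell$, each uses at most $R(\ell+R)$ synapses and has length at most $R+1$.
\end{proposition}
\begin{proof}
The first surviving neuron has value $\varphi(z)$. All later ones have pre-activation $z-\varphi(z)\le0$. If none survives, the sum is $0$. Each neuron reads at most $\ell+1+(R-1)$ nodes.
\end{proof}

Replacing every neuron by a chain gives exact fault tolerance with a logarithmic factor in neurons, and its square in synapses. To do better, we use long chains only on sums of many terms.

{\bf The decoder.} Let $a\in\R^N$ satisfy $\sum_i a_i=\sum_i ia_i=\sum_i i^2a_i=0$. Suppose that we hold $z=a-e$ with $e\ge0$. The three checks $s_t=-\sum_i i^tz_i$, for $t=0,1,2$, equal $\sum_i i^te_i$. For every $j\in[N]$,
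\begin{equation}
\label{eq:decoder}
(j^2-1)(-s_0)+2j\,s_1+(-s_2)=\sum_{i=1}^N\bigl(1-(i-j)^2\bigr)e_i\;\le\;e_j ,
\end{equation}
with equality if $e_i=0$ for all $i\ne j$. Adding the positive part of (\ref{eq:decoder}) to $z_j$ therefore corrects a single error and never overshoots. The coefficients $j^2-1$, $2j$ and $1$ are nonnegative. So there is still no overshoot when $-s_0$, $s_1$ and $-s_2$ pass through relays that fail. Inequality (\ref{eq:decoder}) is an instance of the recovery of sparse nonnegative vectors from their moments \cite{dt}.

\begin{definition}{(Multiplier)}
\label{def:mult}
Fix $\Lambda>0$ and an integer $R_*\ge1$. A multiplier for a matrix $A$ is a set of neurons that reads a vector $y$ of signals of length at most $R_*$ and produces a vector $u$ of signals. It has error at most $\eta$ if
\begin{enumerate}
\item[(i)] $u\le Ay$ for all crash patterns of these neurons and all values $\|y\|_\infty\le\Lambda$;
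\item[(ii)] for each row $j$, with probability at least $1-\eta$ we have $u_j=A_jy$ for all these $y$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:mult}
Let $F\ge1$ be an integer with $pF\le2^{-15}$. Put $N_0=\lfloor1/(3072pF)\rfloor$ and $N_k=k^2N_0$ for $k\ge1$. For each $k\ge0$, every real matrix with
\[
H_k=FR_*\prod_{i=1}^k(N_i-3)\ \text{ rows}\qquad\text{and}\qquad 8^kF\ \text{ columns}
\]
has a multiplier with error at most $2^{-2^k}$ and outputs of length at most $2^k+1$. Per entry of the matrix, it uses $1+\mathcal O(1/F+pF)$ synapses and $\mathcal O(1/F)$ neurons. The implied constants are absolute.
\end{proposition}

Level $0$ forms sums of $F$ terms. Each further level adds eight partial sums and applies (\ref{eq:decoder}) with chains twice as long as before. Decoding along a summation tree follows \cite{ygk}. Using a fresh and longer code at each level, so that errors are independent and the total redundancy is bounded, is the idea of Elias's iterated codes \cite{elias}.

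\section{An Algorithm Attaining the Square-Root Law}
\label{sec:alg}

\begin{algorithm}[htb]
\KwData{A fully connected network with $n_0,\dots,n_{L-1}\ge n$, the crash probability $p$, an integer $F\ge1$ with $pF\le2^{-15}$}
\KwResult{An exact fault-tolerant implementation}
Set $k=\lfloor\log n/(3\log\log n)\rfloor$ and $R_*=2^k$\;
Let $\Lambda$ bound all inputs and activations of the given network on the cube\;
\For{each hidden layer}{
Pad its weight matrix with zeros and cut it into blocks of size $H_k\times8^kF$\;
For each block, build the multiplier of P\ref{prop:mult} on the signals of the previous layer\;
For each neuron, add its bias to the multiplier outputs of its row and apply $\Ch_{R_*}$\;
}
Connect the signals of the last hidden layer to the output, with the given weights and bias\;
\caption{Compiling a network for crash-prone hardware.}
\label{alg}
\end{algorithm}

Algorithm~\ref{alg} needs no retraining and no assumption on the weights.

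\begin{theorem}
\label{th:upper}
There is an absolute constant $C$ with the following property. Let $F\ge1$ be an integer with $pF\le2^{-15}$, and let $n$ be large enough in terms of $p$ and $F$. Let $f$ be computed by a fully connected ReLU network of any depth $L\ge2$, with $P$ parameters and $n_0,\dots,n_{L-1}\ge n$. Then Algorithm~\ref{alg} returns a network with
\[
\frac SP\le1+C\left(\frac1F+pF\right),\qquad M\le C\,\frac PF,
\]
and
\begin{equation}
\label{eq:delta}
\Prob\bigl\{\hat y(x,\xi)\ne f(x)\text{ for some }x\in[-1,1]^{n_0}\bigr\}\le P\cdot2^{-n^{1/(4\log\log n)}} .
\end{equation}
\end{theorem}

When $P$ is polynomial in $n$, the bound (\ref{eq:delta}) decays faster than any power of $n$. We now choose $F$ of order $p^{-1/2}$ and compare with T\ref{th:syn}.

\begin{corollary}{(Square-root law)}
\label{cor:law}
There are absolute constants $c,C>0$ such that the following holds for every $p\in(0,1/2]$ and all $n$ large enough in terms of $p$.
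\begin{enumerate}
\item[(a)] Every network as in T\ref{th:upper} has an implementation that satisfies (\ref{eq:delta}) and has at most $(1+C\sqrt p)P$ synapses.
\item[(b)] Under A\ref{as:gen}, every $(0,1/3)$-implementation of the network (\ref{eq:target}) has at least $(1+c\sqrt p)P$ synapses.
\end{enumerate}
For $1/2<p<1$, part (a) holds with $C$ depending on $p$.
\end{corollary}

An implementation of (\ref{eq:target}) with excess $\mathcal O(\sqrt p)$ must have $1/F=\mathcal O(\sqrt p)$ and $\min\{1,pF\}=\mathcal O(\sqrt p)$, by T\ref{th:syn}. For small $p$, it therefore has $\Theta(p^{-1/2})$ synapses per neuron, whatever the width of the original network.

\section{Conclusion}
\label{sec:concl}

For wide ReLU networks, exact tolerance of neuron crashes costs a fraction $\Theta(\sqrt p)$ of extra synapses in the worst case. This order is the same for $\delta=1/3$ and for superpolynomially small $\delta$. So neither the factor $\log 1/\delta$ nor the error floor of the median method is inherent to the problem. The saving in synapses has to be paid for in neurons.

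The results have limits. The constants in the two bounds are far apart and the required widths are large, so we make no claim about present hardware. The construction uses skip connections, added depth and exact real arithmetic, and we have not analyzed its sensitivity to analog noise. The lower bounds are proved for targets with two hidden layers, and give no explicit positive $\varepsilon$. Finally, we do not determine the least number of neurons. For (\ref{eq:target}) and fixed $p\le1/2$, it lies between $\Omega(n(\log\log n)^{1/4})$ and the $\mathcal O(n\log n)$ given by chains.

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

The three sections below correspond to Sections~\ref{sec:hard}--\ref{sec:alg}. Intermediate results are called Additional Propositions.

\section{The Hardness of Saving Redundancy}

\subsection{Typical Networks}

\begin{proof}[Proof of P\ref{prop:gen}]
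Part (i) holds almost surely, and part (ii) fails with probability at most $4n2^{-n}$. For (iii) we use Wendel's theorem \cite{wendel}: $N$ independent standard Gaussian points in $\R^b$ lie in a common closed half-space through the origin with probability $2^{-(N-1)}\sum_{i<b}\binom{N-1}{i}$. For the $N=4b$ columns of a submatrix, this is $e^{-\Omega(b)}$. If they lie in no such half-space, the origin is interior to their convex hull, so it is a combination of them with strictly positive coefficients. A union bound over at most $n^3$ submatrices finishes the proof.
\end{proof}

\subsection{Differentiating an Implementation}

For the rest of this section, $p\le1/2$, the target $f$ satisfies A\ref{as:gen}, and we fix a $(0,1/3)$-implementation of it. Since $f$ is not affine, $M\ge1$.

{\bf Senders and receivers.} The \emph{senders} are the constant node, the inputs and the hidden neurons. We number them $1,2,\dots$ in topological order, with the hidden neurons last. The set $\Rec$ of \emph{receivers} consists of the hidden neurons and the output, so $|\Rec|=M+1$. We write $\out(i)\subseteq\Rec$ for the nodes that read the sender $i$.

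Multiplying the incoming weights of a neuron by a positive number, and dividing its outgoing weights by the same number, does not change $\hat y(x,\xi)$. Doing so in topological order, we may assume that each hidden neuron has an incoming weight equal to $\pm1$.

{\bf Chambers.} For $\sigma\in\{0,1\}^M$, replace the activation of each neuron $j$ by multiplication by $\sigma_j$. The node values $y_i^\sigma(x)$ and the output $y^\sigma(x)$ of this linear network are affine in $x$. Their coefficients are integer polynomials in the weights. By the chain rule,
\[
\frac{\partial y^\sigma(x)}{\partial w_{ji}}=\beta_j^\sigma\,y_i^\sigma(x),
\]
where the backpropagation vector $\beta^\sigma\in\R^{\Rec}$ does not depend on $x$. In the same way, each pattern $\pi\in\{0,1\}^{2n}$ turns the target into a linear network with output $f^\pi(x)$.

Consider the pre-activations of all these linear networks, and all the differences $y^\sigma-f^\pi$. The zero sets of the nonconstant ones form a finite arrangement $\mathcal H$ of hyperplanes in $\R^n$. Its open cells are called \emph{chambers}. On a chamber $\mathcal C$, the implementation with crashes $\xi$ agrees at every node with a linear network $\sigma(\mathcal C,\xi)$. The target has a constant activation pattern $\pi(\mathcal C)$ there.

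We call $\xi$ \emph{correct on $\mathcal C$} if $y^{\sigma(\mathcal C,\xi)}=f^{\pi(\mathcal C)}$ identically. A difference that is not identically zero has no zero in $\mathcal C$. By D\ref{def:ft}, it follows that
\begin{equation}
\label{eq:correct}
\Prob\{\xi\text{ is correct on }\mathcal C\}\ge2/3\quad\text{for every chamber $\mathcal C$ that meets the cube.}
\end{equation}

Counting algebraically independent constants is a classical method for lower bounds \cite[Chapter 5]{bcs}, and linear independence over $\Q$ is applied to ReLU networks in \cite{km}. We need a differential form of the method. The bound on the span in part (b) is a computation of functional dimension, as in \cite{glmw}.

\begin{addprop}
\label{ap:lin}
One can assign a vector $T_{ji}\in\R^P$ to each synapse $i\to j$ so that the following holds. For $\beta\in\R^\Rec$ write $T_i\beta=\sum_{j\in\out(i)}\beta_jT_{ji}$.
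\begin{enumerate}
\item[(a)] If $y^\sigma=f^\pi$ identically, then $\sum_i y_i^\sigma(x)\,T_i\beta^\sigma=\nabla_\theta f^\pi(x)$ for all $x\in\R^n$.
\item[(b)] The dimension $\Delta=S-\dim\spn\{T_{ji}\}$ of the space of linear relations among these vectors satisfies $M\le\Delta\le S-P+2n$.
\end{enumerate}
\end{addprop}

\begin{proof}
By A\ref{as:gen}(i), the partial derivatives $\partial_1,\dots,\partial_P$ with respect to the parameters are derivations of the field $\Q(\theta)\subset\R$. In characteristic zero, a derivation extends to every finitely generated field extension \cite{lang}. Extend them to the field generated by $\theta$ and all the $w_{ji}$, and put $T_{ji}=(\partial_1w_{ji},\dots,\partial_Pw_{ji})$.

Each coefficient of the identity $y^\sigma=f^\pi$ equates an integer polynomial in the weights with an integer polynomial in $\theta$. Applying the derivations to these equalities gives (a). A weight $\pm1$ has $T_{ji}=0$, so $\Delta\ge M$.

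It remains to show that the orthogonal complement of the $T_{ji}$ has dimension at most $2n$. Let $(\dot U,\dot W,\dot v)$ lie in it, with $\dot v=0$ and with the first column of $\dot U$ zero. It suffices to prove that $\dot U=\dot W=0$. The activation patterns of $f$ are constant along rays from the origin. So by (\ref{eq:correct}) and (a), the derivative of $f^\pi$ in this direction vanishes for every pattern $\pi$ that occurs on an open set.

Since $U$ is invertible, there is an open set where $i$ is the only active neuron of the first layer. There $f=c_iU_ix$, with $c_i=\sum_{k:W_{ki}>0}v_kW_{ki}$, and $c_i\ne0$ by A\ref{as:gen}(i),(ii). Thus $\dot c_iU_i+c_i\dot U_i=0$. The first coordinate gives $\dot c_i=0$, and then $\dot U_i=0$.

By A\ref{as:gen}(ii), the hyperplane $W_kUx=0$ cuts the cone $Ux>0$. These hyperplanes are distinct for different $k$. So two patterns occur whose outputs differ by $v_kW_kUx$. Therefore $v_k\dot W_kU=0$, and $\dot W_k=0$.
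\end{proof}

\subsection{Inputs That Expose Many Parameters}

\begin{addprop}
\label{ap:junction}
Let $b\in[\sqrt n,n/4]$ be an integer with
\begin{equation}
\label{eq:b}
b\cdot\min\{S/n,\,M+1\}\le n^2/64 .
\end{equation}
Then there are subspaces $X\subseteq\R^n$, $Z\subseteq\R^P$ and $Y\subseteq\Hom(X,\R^P)$ with $\dim Y\le b$, and a linear functional $h_i=h_i(\xi)$ on $X$ for each sender $i$, with the following properties.
\begin{enumerate}
\item[(a)] For a hidden neuron, $h_i=(1-\xi_i)g_i$, where $g_i$ depends only on the crashes of earlier neurons. For any other sender, $h_i$ does not depend on $\xi$, and either $h_i=0$ or $\im T_i\subseteq Z$.
\item[(b)] Put $G=\R^\Rec\oplus Y$ and
\[
B(\xi)=\Bigl\{(\beta,\tau)\in G:\ \sum_ih_i(x)\,T_i\beta=\tau(x)\ \text{ for all }x\in X\Bigr\}.
\]
Let $d(\xi)$ be the dimension, modulo $Z$, of the span of all $\tau(x)$ with $(\beta,\tau)\in B(\xi)$ and $x\in X$. Then $\E d\ge b^2/2$.
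\end{enumerate}
\end{addprop}

\begin{proof}
{\bf Removing the reliable senders.} Let $I$ be a set of $4b$ inputs of smallest out-degree, and let $Z=\sum_{i\in I}\im T_i$. By (\ref{eq:b}), $\dim Z\le n^2/16$. We write $\R^I$ for the input vectors supported on $I$.

Cut $W$ into disjoint blocks $J\times D$ of $b$ consecutive rows and $4b$ consecutive columns. There are $\lfloor n/b\rfloor\lfloor n/(4b)\rfloor\ge n^2/(16b^2)$ of them. For a given block and $k\in[n]$, put
\[
\zeta_k(x)=W_{k,D}U_Dx,\qquad \tau_k(x)=\nabla_\theta\bigl(v_k\zeta_k(x)\bigr),
\]
and let
\[
\Pi=\{x:\zeta_k(x)=0\text{ for all }k\in J\},\qquad X=\Pi\cap\R^I,\qquad V_{J,D}=\sum_{k\in J}\tau_k(X).
\]
All minors of $U$ and $W$ are nonzero. Hence $U_D$ maps $X$ onto $\ker W_{J,D}$, which has dimension $3b$. The $W$-component of $\tau_k(x)$ is the matrix with $v_kU_Dx$ in row $k$ and columns $D$, and zeros elsewhere. So the $W$-components of $V_{J,D}$ form a space of dimension $3b^2$ supported on the block.

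The sum of all the $V_{J,D}$ therefore has dimension at least $3b^2$ per block. Passing to the quotient by $Z$ removes at most $b^2$ per block on average. So for some block, $V_{J,D}$ has dimension at least $2b^2$ modulo $Z$. Fix this block, and let $Y$ be spanned by the restrictions to $X$ of the $\tau_k$ with $k\in J$.

{\bf One forward pass for many chambers.} By A\ref{as:gen}(iii) and the invertibility of $U$, the points $x\in\Pi\cap(-1,1)^n$ with $U_Dx>0$ and $U_{[n]\setminus D}\,x<0$ form a nonempty open subset of $\Pi$. Choose $x_0$ in it so that every hyperplane of $\mathcal H$ through $x_0$ contains $\Pi$. If the closure of a chamber $\mathcal C$ contains $x_0$, it then contains a neighborhood of $x_0$ in $\Pi$. By continuity, $\hat y_i(\cdot,\xi)=y_i^{\sigma(\mathcal C,\xi)}$ on that neighborhood.

Let $h_i(\xi)$ be the derivative of $\hat y_i(\cdot,\xi)$ at $x_0$ along $X$. It equals the linear part of $y_i^{\sigma(\mathcal C,\xi)}$ on $X$, \emph{for every such chamber $\mathcal C$}. For hidden neurons, (a) follows from the topological order. For the constant node and the inputs outside $I$ we have $h_i=0$. This proves (a).

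The $\zeta_k$ with $k\in J$ are linearly independent. So among the chambers whose closure contains $x_0$, there is one, $\mathcal C_0$, where all of them are negative. For each $k\in J$ there is another, $\mathcal C_k$, where $\zeta_k$ is the only positive one. For $k'\notin J$, the matrix $W_{J\cup\{k'\},D}\,U_D$ has rank $b+1$, so $\zeta_{k'}(x_0)\ne0$. Hence $\pi(\mathcal C_k)$ and $\pi(\mathcal C_0)$ differ only at neuron $k$ of the second layer, and $f^{\pi(\mathcal C_k)}-f^{\pi(\mathcal C_0)}=v_k\zeta_k$ as polynomials in $\theta$.

By (\ref{eq:correct}), $\xi$ is correct on both $\mathcal C_0$ and $\mathcal C_k$ with probability at least $1/3$. In that case, take the linear parts on $X$ of the two identities in AP\ref{ap:lin}(a) and subtract. This gives
\[
\bigl(\beta^{\sigma(\mathcal C_k,\xi)}-\beta^{\sigma(\mathcal C_0,\xi)},\ \tau_k\bigr)\in B(\xi).
\]
Finally, fix $2b^2$ vectors of the form $\tau_k(x)$, with $k\in J$ and $x\in X$, that are independent modulo $Z$. Each lies in the span defining $d(\xi)$ with probability at least $1/3$. So $\E d\ge2b^2/3$.
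\end{proof}

In the next two subsections, $b$ is any integer allowed in AP\ref{ap:junction}. We use the objects given there and put
\[
m=M+1+b\ \ge\ \dim G .
\]

\subsection{The Number of Synapses}

\begin{addprop}
\label{ap:count}
For every integer $q\ge1$,
\[
\frac{b^2}{2}\le(M+1)q+\Delta+2m+\frac1p\left(b+\frac\Delta q\right).
\]
\end{addprop}

\begin{proof}
Let $E_l=\sum_{i>l}\im T_i$ be the span of the vectors on the synapses that leave senders after $l$. Put $\kappa_l=|\out(l)|-\dim(E_{l-1}/E_l)\ge0$. These numbers sum to $\Delta$. For $l\ge0$ define
\[
K_l=\Bigl\{(\beta,\tau)\in G:\ \sum_{i\le l}h_i(x)\,T_i\beta-\tau(x)\in E_l\ \text{ for all }x\in X\Bigr\}.
\]
Since $E_{l-1}=E_l+\im T_l$, we have $K_0\supseteq K_1\supseteq\dots\supseteq B(\xi)$.

For a receiver $j$, let $t_j$ be the least $l$ for which the functionals $\{h_i: i\le l,\ j\in\out(i)\}$ span $q$ dimensions, and $t_j=\infty$ if there is none. Fix a basis of $Y$, so that the coordinates of $G$ are those of $Y$ and the receivers. Let $A_l$ consist of the coordinates of $Y$ and the receivers with $t_j<l$. For a subspace $K\subseteq G$, write $K|_A$ for its projection onto a set $A$ of coordinates. Put
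\[
\mu_l=\dim K_{l-1}|_{A_l}-\dim K_l|_{A_l},\qquad
u_l=\begin{cases}\dim K_{l-1}|_{\out(l)\cap A_l}&\text{if $l$ is hidden and }g_l\ne0,\\0&\text{otherwise.}\end{cases}
\]
The claim follows from $\E d\ge b^2/2$ and the next three inequalities. The first two hold for every $\xi$.

{\bf Step 1: $d\le(M+1)q+\sum_lu_l$.} For $(\beta,\tau)\in B(\xi)$ and $x\in X$, we have
\[
\tau(x)=\sum_{i\to j}\beta_jh_i(x)T_{ji}.
\]
The terms where $i$ is not hidden lie in $Z$. Consider the remaining terms. For a fixed $j$, those with $i\le t_j$ add up to $\beta_j$ times a fixed linear function of $x$. This function has rank at most $q$, because its functionals $h_i$ span at most $q$ dimensions. For a fixed $i$, the terms with $i>t_j$ add up to $h_i(x)\sum_{j\in\out(i)\cap A_i}\beta_jT_{ji}$. As $B(\xi)\subseteq K_{i-1}$, these vectors span at most $u_i$ dimensions. Summing over $j$ and over $i$ gives the bound.

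{\bf Step 2: $\sum_l\mu_l\le b+\Delta/q$.} Order the coordinates with those of $Y$ first, followed by the receivers by nondecreasing $t_j$. Each $A_l$ is then an initial segment. Let $\lead(K)$ be the set of coordinates that occur as the first nonzero coordinate of a vector in $K$. For an initial segment $A$, Gaussian elimination gives $\dim K|_A=|\lead(K)\cap A|$.

So $\mu_l$ counts the coordinates of $A_l$ in $\lead(K_{l-1})\setminus\lead(K_l)$. The sets $\lead(K_l)$ decrease, so no coordinate is counted twice. Let $\mathcal J$ be the set of receivers that are counted. Then $\sum_l\mu_l\le b+|\mathcal J|$, and it suffices to find $q|\mathcal J|$ independent relations.

Let $j\in\mathcal J$ be counted at $l$, so that $t_j\le l-1$. Some vector of $K_{l-1}\subseteq K_{t_j}$ has first nonzero coordinate $j$. Since $Y$ comes first, this vector has the form $(\beta^j,0)$. Choose senders $i_{j,1},\dots,i_{j,q}\le t_j$ that are read by $j$ and have independent functionals. Choose $x_{j,1},\dots,x_{j,q}\in X$ such that $h_{i_{j,s'}}(x_{j,s})$ is $1$ for $s=s'$ and $0$ otherwise. By the definition of $K_{t_j}$,
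\[
\sum_{i\le t_j}h_i(x_{j,s})\,T_i\beta^j\in E_{t_j}.
\]
Thus there is a linear relation $r^{j,s}\in\R^S$ whose entry at a synapse $i\to j'$ is $h_i(x_{j,s})\beta^j_{j'}$ whenever $i\le t_j$.

Consider its entry at the synapse $i_{j',s'}\to j'$, for $j'\in\mathcal J$. If $j'$ precedes $j$, then $i_{j',s'}\le t_{j'}\le t_j$ and $\beta^j_{j'}=0$, so the entry is zero. If $j'=j$, the entry is $\beta^j_j\ne0$ for $s'=s$ and zero otherwise. These entries form a triangular matrix with nonzero diagonal. The relations are therefore independent, and $q|\mathcal J|\le\Delta$.

{\bf Step 3: $\E\sum_lu_l\le\Delta+2m+p^{-1}\E\sum_l\mu_l$.} Fix a hidden neuron $l$ and condition on the earlier crashes. This determines $K=K_{l-1}$, $A_l$, $g_l$ and $u_l$. Suppose that $g_l\ne0$. For $c\in\{0,1\}$, define $\rho^c\colon K\to\Hom(X,\R^P/E_l)$ by
\[
\rho^c(\beta,\tau)(x)=\sum_{i<l}h_i(x)\,T_i\beta+(1-c)\,g_l(x)\,T_l\beta-\tau(x)\pmod{E_l}.
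\]
If $\xi_l=c$, then $K_l=\ker\rho^c$. Let $K'$ consist of the vectors of $K$ that vanish on $A_l$, and put $\nu^c=\rank(\rho^c\text{ on }K')$. We have $\dim K|_{A_l}=\dim K-\dim K'$ and $\dim K_l|_{A_l}=\dim K_l-\dim(K_l\cap K')$. So the value of $\mu_l$ when $\xi_l=c$ is
\[
\mu^c=\rank\rho^c-\nu^c .
\]
Let $\psi=\rho^0-\rho^1$. Rank is subadditive, so
\[
\rank\rho^0+\rank\rho^1\ge\rank\psi,\qquad \nu^0+\nu^1\le2\min\{\nu^0,\nu^1\}+\rank(\psi\text{ on }K').
\]
Since $g_l\ne0$, the map $\psi$ is the projection onto $\R^{\out(l)}$ followed by a map whose kernel has dimension $\kappa_l$. Therefore
\[
\rank\psi-\rank(\psi\text{ on }K')\ \ge\ \dim K|_{\out(l)}-\kappa_l-\dim K'|_{\out(l)}\ \ge\ u_l-\kappa_l .
\]
The last inequality holds because $K'|_{\out(l)}$ lies in the kernel of the projection of $K|_{\out(l)}$ onto $\out(l)\cap A_l$. Together these bounds give
\[
u_l\le\kappa_l+2\min\{\nu^0,\nu^1\}+\mu^0+\mu^1 .
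\]
For either value of $\xi_l$, we have $\min\{\nu^0,\nu^1\}\le\dim K_{l-1}-\dim K_l$. Both values have probability at least $p$, so the conditional mean of $\mu_l$ is at least $p(\mu^0+\mu^1)$. When $g_l=0$ we have $u_l=0$, and all the other terms are nonnegative. Hence
\[
\E u_l\le\kappa_l+2\,\E(\dim K_{l-1}-\dim K_l)+p^{-1}\E\mu_l .
\]
Summing over $l$ proves Step 3, since the dimension drops by at most $m$ in total.
\end{proof}

\begin{proof}[Proof of T\ref{th:syn}]
We first show that, for an absolute constant $c_1>0$,
\begin{equation}
\label{eq:half}
S-P+2n\ge c_1P\min\{1,pF\}.
\end{equation}
This is clear if $S>4n^2$. Otherwise $b=\lfloor n/256\rfloor$ satisfies (\ref{eq:b}). Put $a=b^2/2=\Omega(P)$, and apply AP\ref{ap:count} with $q=\lceil a/(4(M+1))\rceil$:
\[
\frac{3a}4\le\Delta+3M+\Bigl(3+2b+\frac bp\Bigr)+\frac{4\Delta(M+1)}{pa}.
\]
For large $n$ the bracket is at most $a/4$. Using $1\le M\le\Delta$, we get $a/2\le4\Delta+8\Delta M/(pa)$. Therefore
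\[
\Delta\ge\min\Bigl\{\frac a{16},\ \frac{pa^2}{32M}\Bigr\},
\]
and (\ref{eq:half}) follows from AP\ref{ap:lin}(b).

AP\ref{ap:lin}(b) also gives $S-P+2n\ge M=P/F$. So for an absolute constant $c>0$,
\[
S-P+2n\ge2cP\bigl(1/F+\min\{1,pF\}\bigr).
\]
The last bracket is at least $\min\{1,2\sqrt p\}\ge\sqrt p$. For large $n$ we have $2n\le c\sqrt p\,P$, and the theorem follows.
\end{proof}

\subsection{The Number of Neurons}

\begin{addprop}
\label{ap:peel}
For every integer $t\ge0$,
\[
\frac{b^2}2\le\frac{\min\{S,M^2\}}{t+1}+\frac{16}{p}\,m^{2-2^{-t}} .
\]
\end{addprop}

\begin{proof}
We work in $V=\R^P/Z$. By AP\ref{ap:junction}(a), only hidden senders contribute. In this proof we number them $1,\dots,M$.

{\bf Removing the last copies.} Let $T_l^0\colon\R^\Rec\to V$ be $T_l$ modulo $Z$. Given the maps $T_l^k$, put $E_l^k=\sum_{i>l}\im T_i^k$. Let $T_l^{k+1}$ be $T_l^k$ followed by a projection of $\im T_l^k$ onto $\im T_l^k\cap E_l^k$, and let $Q_l^k=T_l^k-T_l^{k+1}$. None of these maps depends on $\xi$. By construction,
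\begin{equation}
\label{eq:kerQ}
Q_l^k\beta=0\iff T_l^k\beta\in E_l^k ,
\end{equation}
and $\rank T_l^k-\rank T_l^{k+1}=\dim E_{l-1}^k-\dim E_l^k$. So round $k$ lowers $\sum_l\rank T_l^k$ by $\dim E_0^k$. This sum starts at no more than the number of synapses leaving hidden neurons, and the spaces $E_0^k$ decrease with $k$. Hence
\begin{equation}
\label{eq:Et}
\dim E_0^t\le\min\{S,M^2\}/(t+1).
\end{equation}

For a map $Q\colon\R^\Rec\to V$ and a functional $h$ on $X$, let $Q\otimes h\colon G\otimes X\to V$ send $(\beta,\tau)\otimes x$ to $h(x)Q\beta$. Let $\ev$ send it to $\tau(x)$. Writing $B=B(\xi)$, define
\[
\Phi^k=\sum_{l=1}^MT_l^k\otimes h_l-\ev,\qquad r_k=\rank(\Phi^k\text{ on }B\otimes X).
\]
Then $r_0=0$ by the definition of $B$. Also, $d$ is the rank of $\ev$ on $B\otimes X$, so
\begin{equation}
\label{eq:dr}
d\le\dim E_0^t+r_t .
\end{equation}

{\bf A recurrence.} We claim that for every integer $\lambda\in[1,m]$,
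\begin{equation}
\label{eq:rec}
\E r_{k+1}\le\frac{\lambda m}{p}+\frac{3m}{\lambda}\,\E r_k .
\end{equation}
There are finitely many functionals $h_l(\xi)$. Choose a subspace $X'\subseteq X$ of dimension $\min\{\lambda,\dim X\}$ in general position. Then $X$ is the sum of $X'$ and the common kernel of any $\lambda$ or fewer of these functionals. The choice does not depend on $\xi$. Put
\[
K_l=\Bigl\{u\in G\otimes X':\ \Bigl(\sum_{i\le l}T_i^k\otimes h_i-\ev\Bigr)u\in E_l^k\Bigr\}.
\]
These spaces decrease with $l$ and have dimension at most $\lambda m$. All of them contain $K_*=(B\otimes X')\cap\ker\Phi^k$, which has codimension at most $r_k$ in $B\otimes X'$.

Let $c_l=\rank(Q_l^k\otimes g_l\text{ on }K_{l-1})$. Condition on the crashes before $l$, which determine $K_{l-1}$ and $c_l$. The two possible values of $K_l$ are the kernels of two maps $K_{l-1}\to V/E_l^k$. Their difference is $T_l^k\otimes g_l$ modulo $E_l^k$, which has rank $c_l$ by (\ref{eq:kerQ}). So the two possible drops in dimension add up to at least $c_l$, and the expected drop is at least $pc_l$. It follows that
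\[
\E\sum_lc_l\le\lambda m/p .
\]

Now split $[M]$ into $\lceil M/\lambda\rceil$ groups of size at most $\lambda$. For a group $\Gamma$, the map $\sum_{l\in\Gamma}Q_l^k\otimes h_l$ has the same image on $B\otimes X$ as on $B\otimes X'$, by the choice of $X'$. On $K_*$ its rank is at most $\sum_{l\in\Gamma}c_l$. So its rank on $B\otimes X$ is at most $r_k+\sum_{l\in\Gamma}c_l$. Since $\Phi^{k+1}=\Phi^k-\sum_lQ_l^k\otimes h_l$, we obtain
\[
r_{k+1}\le\bigl(1+\lceil M/\lambda\rceil\bigr)r_k+\sum_lc_l .
\]
This proves (\ref{eq:rec}), because $1+\lceil M/\lambda\rceil\le3m/\lambda$.

{\bf Solving the recurrence.} We show by induction that $\E r_k\le16m^{2-2^{-k}}/p$. This holds for $k=0$. Put $s=m^{-2^{-(k+1)}}\ge1/m$, so that the hypothesis reads $\E r_k\le16m^2s^2/p$ and the goal is $\E r_{k+1}\le16m^2s/p$.

On $B\otimes X$ we have $\Phi^{k+1}=\sum_l(T_l^{k+1}-T_l^0)\otimes h_l$, so $r_{k+1}\le m^2$. This suffices if $s\ge1/16$. Otherwise take $\lambda=\lceil7sm\rceil\le8sm\le m$ in (\ref{eq:rec}). It gives $\E r_{k+1}\le(8+48/7)\,m^2s/p\le16m^2s/p$.

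Taking expectations in (\ref{eq:dr}), and using (\ref{eq:Et}) and $\E d\ge b^2/2$, finishes the proof.
\end{proof}

\begin{proof}[Proof of T\ref{th:neu}]
(a) Put $\omega=(\log\log n)^{1/4}/20$, with $n$ so large that $\omega\ge1$. Suppose that $M+1\le\omega n$. Then $b=\lfloor n/(64\omega)\rfloor$ is allowed in AP\ref{ap:junction}, with $b^2/2\ge2^{-15}n^2/\omega^2$ and $m\le2\omega n$. Take $t=\lfloor2^{16}\omega^4\rfloor\le\frac12\log\log n$. Then $M^2/(t+1)\le2^{-16}n^2/\omega^2$ and $n^{-2^{-t}}\le2^{-\sqrt{\log n}}$. So AP\ref{ap:peel} gives
\[
2^{-16}\,\frac{n^2}{\omega^2}\le\frac{64}{p}\,\omega^2n^2\,2^{-\sqrt{\log n}},
\]
which is false for large $n$. Hence $M>\omega n-1$, and (a) follows.

(b) Here $S\le3Kn^2$, so $b=\lfloor n/(192K)\rfloor$ is allowed. Choose $t$, depending only on $K$, such that $3Kn^2/(t+1)\le b^2/4$ for large $n$. By AP\ref{ap:peel}, $m^{2-2^{-t}}\ge pb^2/64$. Thus $m$ is at least a constant, depending on $p$ and $K$, times $n^{2/(2-2^{-t})}$. This exponent is strictly larger than $1+\gamma$ for $\gamma=2^{-t-1}$. Since $M\ge m-n$, part (b) follows.
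\end{proof}

\section{A Code Whose Decoder May Crash}

\begin{proof}[Proof of P\ref{prop:mult}]
Note that $N_0\ge10$. We build the multipliers by induction on $k$, and write $\eta_k$ for the resulting bound on the error. The constant in each relay is chosen for all $\|y\|_\infty\le\Lambda$ and all crash patterns.

{\bf Level $0$.} The matrix $A$ has $H_0=FR_*$ rows and $F$ columns. Let $\alpha$ be the largest absolute value of an entry. Put $y_0=-(y_1+\dots+y_F)$ and $\tilde y_i=\Rel_1(y_i)$ for $0\le i\le F$. The outputs are
\[
u_j=\Rel_1\Bigl(\alpha\tilde y_0+\sum_{i=1}^F(A_{ji}+\alpha)\,\tilde y_i\Bigr).
\]
All coefficients are nonnegative, so $u_j\le A_jy$ by P\ref{prop:chain}. Equality holds for all $y$ if the $F+2$ neurons involved survive. So we may take $\eta_0=3pF$.

The relays $\tilde y_i$ use at most $F(R_*+1)+FR_*+1\le4H_0$ synapses. Each output neuron reads $F+1$ neurons and the constant node. Per entry, this makes at most $1+6/F$ synapses and $3/F$ neurons.

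{\bf Level $k\ge1$: encoding.} Put $N=N_k$ and $R=2^k$. Cut the rows of $A$ into blocks $A^1,\dots,A^{N-3}$ of $H_{k-1}$ rows. Define three more blocks $A^{N-2},A^{N-1},A^N$ by
\[
\sum_{i=1}^Ni^tA^i=0\qquad(t=0,1,2).
\]
This Vandermonde system has a unique solution. Cut the columns of each $A^i$ into eight equal parts. Build multipliers of level $k-1$ for the $8N$ pieces, on disjoint sets of neurons.

Fix a row position in $[H_{k-1}]$. The rest of the construction is repeated separately for each position. Let $z_i$ be the sum of the eight outputs for this row of $A^i$. Let $a_i$ be the corresponding entry of $A^iy$, and put $e_i=a_i-z_i\ge0$. We call $i$ \emph{clean} if $e_i=0$ for all $\|y\|_\infty\le\Lambda$. These events are independent for different $i$, and each fails with probability at most $8\eta_{k-1}$.

{\bf Level $k\ge1$: decoding.} With $s_t=-\sum_ii^tz_i$, build three relays
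\[
\tilde s_0=\Rel_R(-s_0),\qquad\tilde s_1=\Rel_R(s_1),\qquad\tilde s_2=\Rel_R(-s_2).
\]
For $j\le N-3$, set
\[
q_j=(j^2-1)\,\tilde s_0+2j\,\tilde s_1+\tilde s_2,\qquad u_j=\Rel_R\bigl(z_j+\Ch_R(q_j)\bigr).
\]
By P\ref{prop:chain} and (\ref{eq:decoder}), $q_j\le e_j$ under every crash pattern. So $0\le\Ch_R(q_j)\le e_j$ and $u_j\le a_j$, which is D\ref{def:mult}(i). The length of $u_j$ is at most $2^k+1$.

Suppose that the last relay works. Then $u_j=a_j$ for all $y$ in each of two cases. In the first, $j$ is clean. In the second, every $i\ne j$ is clean, and the three relays and the chain work. So we may take
\[
\eta_k=64N_k\,\eta_{k-1}^2+5p^{2^k}.
\]

{\bf The error.} Put $x_k=512N_{k+1}\eta_k$. Then $x_0=1536\,pFN_0\le1/2$. Since $N_{k+1}\le4N_k$ and $2560\,pN_0\le1$,
\[
x_k\le\tfrac12x_{k-1}^2+(k+1)^2p^{2^k-1}.
\]
For $k\ge1$ we have $(k+1)^2\le2^{2^k}$, and $p\le2^{-15}$, so the last term is at most $\frac12\,2^{-2^k}$. By induction, $\eta_k\le x_k\le2^{-2^k}$.

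{\bf The cost.} Each $z_i$ has length at most $8R$. By P\ref{prop:chain}, the decoder for one row position uses $\mathcal O(NR^2)$ synapses and $\mathcal O(NR)$ neurons. It serves $(N-3)\,8^kF$ entries of $A$. So if $C_k$ denotes either the number of synapses or the number of neurons per entry at level $k$, then
\[
C_k\le\frac{N_k}{N_k-3}\,C_{k-1}+\mathcal O\Bigl(\frac{2^{-k}}F\Bigr).
\]
We have $\sum_{k\ge1}3/N_k\le5/N_0\le1/2$. The product of all the factors $N_k/(N_k-3)$ is therefore at most $1+10/N_0=1+\mathcal O(pF)$. Hence $C_k\le(1+\mathcal O(pF))(C_0+\mathcal O(1/F))$ for every $k$, which gives both bounds.
\end{proof}

\section{An Algorithm Attaining the Square-Root Law}

\begin{proof}[Proof of T\ref{th:upper}]
All $o(\cdot)$ terms are for $n\to\infty$ with $p$ and $F$ fixed, uniformly over the given network. Synapses of weight zero, and neurons left without incoming synapses, are deleted.

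{\bf Size.} With $k$ as in Algorithm~\ref{alg}, we have $k!\le(\log n)^k\le n^{1/3}$. So
\[
8^kF=n^{o(1)},\qquad H_k\le F\,2^kN_0^k\,(k!)^2\le n^{2/3+o(1)}.
\]
Padding thus multiplies the number of entries by $1+o(1)$. By P\ref{prop:mult}, the multipliers use $(1+\mathcal O(1/F+pF)+o(1))P$ synapses and $\mathcal O(P/F)$ neurons.

The chain for a neuron of layer $l$ reads a bias and $\lceil n_{l-1}/(8^kF)\rceil$ signals of length at most $2^k+1$. It uses $\mathcal O(2^{-k}n_{l-1})$ synapses and has length $R_*$, as the next layer requires. The output uses at most $R_*n_{L-1}+1$ synapses, while $P\ge n\cdot n_{L-1}$. These parts add $o(P)$ synapses and neurons. For large $n$, all the $o(P)$ terms together are at most $P/F$.

{\bf Correctness.} Consider the event that D\ref{def:mult}(ii) holds with equality for every multiplier output that is used, and that the chain of every original neuron works. There are at most $P$ conditions of each kind, and each fails with probability at most $2^{-2^k}$. On this event, induction over the layers shows that each chain equals the activation of its original neuron for all inputs in the cube. In particular, the values passed to the next multipliers are bounded by $\Lambda$. So the output is $f$. Finally, $2^k\ge1+n^{1/(4\log\log n)}$ for large $n$, which gives (\ref{eq:delta}).
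\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Part (b) is T\ref{th:syn}. For (a), first let $p\le2^{-32}$ and take $F=\lceil p^{-1/2}\rceil$. Then $pF\le2\sqrt p\le2^{-15}$ and $1/F+pF\le3\sqrt p$, so T\ref{th:upper} gives the claim.

For $2^{-32}<p<1$, let $R$ be the least integer with $p^R\le2^{-32}$. Build the implementation for the crash probability $p^R$, and replace each of its neurons by a chain of $R$ neurons. Each chain behaves exactly as one neuron that crashes independently with probability $p^R$, so (\ref{eq:delta}) still holds. The number of synapses becomes at most $R^2(S+M)\le2R^2S=\mathcal O(R^2P)$. If $p\le1/2$, then $R\le32$ and $\sqrt p\ge2^{-16}$, so this is at most $(1+C\sqrt p)P$ for an absolute constant $C$.
\end{proof}

\end{document}
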